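\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}(q\,\|\,p)}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\noise}{\sigma^2_{\mathrm{noise}}}

\title{One Change of Measure Shows That\\ Wide Mean-Field Networks Ignore the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field variational inference breaks down in wide Bayesian neural networks: Coker, Pan and Doshi-Velez showed that, with one hidden layer and the erf activation, the optimal predictive mean tends to zero for every dataset. Earlier proofs bound the variational parameters of each layer and then carry these bounds through the network. We replace that analysis by a change of measure for a single test function, linear in the output weights and the hidden activations. No variational parameter is bounded, and no hidden unit is analyzed under the variational distribution. The proof takes a few lines, gives an explicit bound that is uniform in the input, and also applies at any depth.
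\end{abstract}

\section{Introduction}

Bayesian neural networks (BNNs) are often studied by letting the number of hidden units, or \emph{width}, grow. With a suitably scaled prior, the network tends to a Gaussian process \citep{neal1996}, and its exact posterior tends to the posterior of that process \citep{hron2020}. Exact inference therefore continues to learn from the data however wide the network is.

Mean-field variational inference does not. \citet{coker2021} proved that, for a single hidden layer with the erf activation, the optimal variational predictive mean converges to zero. Their proof uses a closed form for Gaussian averages of erf and an inequality of P\'olya. \citet{coker2022} gave a shorter argument, the simplest we know of, which uses a Lipschitz estimate instead. Both arguments follow the variational means through the network, from the weights to the pre-activations, the activations and the output.

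In this paper we show that this can be skipped. We evaluate the mean of one test function under the variational distribution, bound its exponential moment under the prior, and compare the two by Jensen's inequality. Together with the known observation that the optimum does at least as well as the prior, this proves the theorem in full.

\section{Background}

\paragraph{Bayesian neural networks (BNNs)}
For an input $x\in\R^D$ and an activation $\psi$, the network of width $K$ is
\begin{equation}\label{eq:net}
f(x,\theta)=\sum_{k=1}^K w^{(2)}_k h_k(x),
\qquad
h_k(x)=\psi\big(w^{(1)\top}_k x+b^{(1)}_k\big),
\end{equation}
where $\theta$ collects the weights and biases. These are independent under the prior $p$, with
\begin{equation}\label{eq:prior}
w^{(1)}_k\sim\mathcal N(0,\sigma_w^2I_D),\qquad
b^{(1)}_k\sim\mathcal N(0,\sigma_b^2),\qquad
w^{(2)}_k\sim\mathcal N(0,s^2/K).
\end{equation}
The factor $1/K$ is the scaling of the Gaussian process limit, and is the one used by \citet{coker2021}. A dataset $\{(x_n,y_n)\}_{n=1}^N$ has likelihood $\mathcal L(\theta)=\prod_n\mathcal N(y_n\mid f(x_n,\theta),\noise)$. The constants $\sigma_w,\sigma_b,s,\sigma_{\mathrm{noise}}>0$ are arbitrary and fixed.

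\paragraph{Variational inference}
The \emph{mean-field family} consists of the Gaussian densities $q(\theta)$ with diagonal covariance. In particular, it contains $p$. Inference maximizes $\mathrm{ELBO}(q)=\E_q[\log\mathcal L(\theta)]-\KL$ over this family, where $\KL=\E_q[\log(q/p)]$. Equivalently, it minimizes
\begin{equation}\label{eq:loss}
\Loss(q)=\frac{1}{2\noise}\sum_{n=1}^N\E_q\big[(y_n-f(x_n,\theta))^2\big]+\KL .
\end{equation}

\section{Main result}

Theorem 1 of \citet{coker2021} states that, for $\psi=\mathrm{erf}$, the optimal predictive mean tends to zero at each input. We prove it in the following stronger form.

\begin{theorem}\label{thm}
Consider the BNN of Equations \ref{eq:net} and \ref{eq:prior}, where $\psi$ is erf or any other measurable odd function with $|\psi|\le1$. If $q$ maximizes the ELBO over the mean-field family at width $K$, then
\begin{equation}\label{eq:main}
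\sup_{x^*\in\R^D}\big|\E_q[f(x^*,\theta)]\big|
\le\frac{s}{\sqrt K}\sum_{n=1}^N\frac{y_n^2+s^2}{2\noise}.
\end{equation}
Hence, for every dataset, the predictive mean converges to zero as $K\to\infty$.
\end{theorem}

To see the idea, let $a=\sqrt K\,w^{(2)}/s$ be the standardized output weights, let $m=\E_q[a]$, and let $h$ be the vector of activations at $x^*$. The layers are independent under $q$, so the predictive mean is $s/\sqrt K$ times $m^\top\E_q[h]$. For it to be large, $q$ must shift both $a$ and $h$ along the line spanned by $m$. Under the prior both vectors are centered and have light tails, so such a shift costs KL divergence. The test function
\[
G=m^\top(a\pm h)
\]
measures the two shifts at once. The proof, written out in the supplementary material, has three steps.

\begin{itemize}
\item \textbf{Step 1: evaluate $G$ under $q$.} Its mean is $\|m\|^2\pm(\sqrt K/s)\,\E_q[f]$.

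\item \textbf{Step 2: change measure to the prior.} Since $\E_p[e^G]\le e^{\|m\|^2}$, Jensen's inequality shows that this mean is at most $\|m\|^2+\KL$. The term $\|m\|^2$ cancels, so it never has to be estimated.

\item \textbf{Step 3: use optimality.} As in \citet{coker2021}, $\KL\le\Loss(p)$, which is bounded independently of the width.
\end{itemize}

\section{Extensions}

The proof does not use the Gaussian form of $q$, or the way in which the input reaches the hidden units. It therefore covers deep networks and richer variational families.

\begin{corollary}\label{cor}
Let $\psi$ be as in Theorem \ref{thm}. In the definition of $h_k(x)$, replace $x$ by a measurable feature vector $g(x,\eta)$, such as the output of any number of earlier layers. Give the new parameters $\eta$ any prior density, independently of the parameters in Equation \ref{eq:prior}. Then Equation \ref{eq:main} holds for every density $q$ that satisfies $\mathrm{ELBO}(q)\ge\mathrm{ELBO}(p)$ and makes the vector $w^{(2)}$ independent of the remaining parameters.
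\end{corollary}

Thus, for erf and tanh networks, neither depth, nor correlations within layers, nor non-Gaussian marginals prevent the collapse of the mean. The exact posterior also satisfies the ELBO condition, and it escapes the conclusion only because its output weights depend on the hidden layers.

\section{Discussion}

The closest earlier proof is that of \citet[Section 4.4]{coker2022}. It shares with ours the factorization of the mean across layers and the comparison with the prior, both from \citet{coker2021}. Between these two points, it (i) separates the layers by a norm inequality, (ii) builds a recentered copy of the hidden layer, whose activations have mean zero by the symmetry of $q$ and the oddness of $\psi$, (iii) compares the two copies by Jensen's inequality and the Lipschitz property, (iv) bounds the pre-activation means in terms of the parameter means and $\|x^*\|$, and (v) bounds each block of parameter means using the closed form of the Gaussian KL divergence. Our Step 2 replaces these five stages by one product of moment generating functions and one use of Jensen's inequality. It needs no formula for the KL divergence, no symmetry of $q$ and no continuity of $\psi$.

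The saving is larger for deep networks. There \citet[Theorem 2]{coker2022} use an induction over layers and obtain a bound that grows exponentially with depth, whereas Corollary \ref{cor} needs no induction and does not depend on depth. On the other hand, their results cover unbounded odd Lipschitz activations and the convergence of the whole predictive distribution. Those statements go beyond the theorem considered here, and we do not reprove them.

Related collapse results are known for other models. \citet{huix2022} treat networks whose output is scaled by $1/K$ rather than $1/\sqrt K$. \citet{zhang2026} show that in shallow linear networks with whitened inputs, the variational means are exactly zero beyond a finite width.

Our tools are classical. Lemma \ref{lem:change} is the easy half of the variational formula of \citet{donsker1975}, and the bounded case of Lemma \ref{lem:mgf} is a special case of a lemma of \citet{hoeffding1963}. Combining such bounds to control a shift in expectation is standard \citep[Chapter 4]{boucheron2013}. What we add is the test function $G$, which makes this method apply to the product of two layers and which we have not seen used for this problem.

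\begin{thebibliography}{9}

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Coker et~al.(2021)]{coker2021}
B.~Coker, W.~Pan, and F.~Doshi-Velez.
Wide mean-field variational Bayesian neural networks ignore the data.
arXiv:2106.07052, 2021.

\bibitem[Coker et~al.(2022)]{coker2022}
B.~Coker, W.~P. Bruinsma, D.~R. Burt, W.~Pan, and F.~Doshi-Velez.
Wide mean-field Bayesian neural networks ignore the data.
In \emph{AISTATS}, PMLR 151:5276--5333, 2022. arXiv:2202.11670.

\bibitem[Donsker and Varadhan(1975)]{donsker1975}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time, I.
\emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

\bibitem[Hoeffding(1963)]{hoeffding1963}
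W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hron et~al.(2020)]{hron2020}
J.~Hron, Y.~Bahri, R.~Novak, J.~Pennington, and J.~Sohl-Dickstein.
Exact posterior distributions of wide Bayesian neural networks.
arXiv:2006.10541, 2020.

\bibitem[Huix et~al.(2022)]{huix2022}
T.~Huix, S.~Majewski, A.~Durmus, E.~Moulines, and A.~Korba.
Variational inference of overparameterized Bayesian neural networks: a theoretical and empirical study.
arXiv:2207.03859, 2022.

\bibitem[Neal(1996)]{neal1996}
R.~M. Neal.
\emph{Bayesian Learning for Neural Networks}.
Springer, 1996.

\bibitem[Zhang and Randrianarisoa(2026)]{zhang2026}
I.~Zhang and T.~Randrianarisoa.
The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks.
arXiv:2610.09132, 2026.

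\end{thebibliography}

\appendix
\section*{Supplementary material}
\section{Proofs}

\subsection{Lemmas}

We use two textbook facts and include their proofs.

\begin{lemma}\label{lem:change}
If $p,q$ are densities with $\KL<\infty$ and $G$ is $q$-integrable, then $\E_q[G]\le\log\E_p[e^G]+\KL$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\E_q[G]-\KL=\E_q[\log(e^Gp/q)]\le\log\E_p[e^G]$.
\end{proof}

\begin{lemma}\label{lem:mgf}
If $Z$ is standard normal, or is symmetric about zero with $|Z|\le1$, then $\E[e^{tZ}]\le e^{t^2/2}$ for all $t\in\R$.
\end{lemma}
\begin{proof}
The normal case is an equality. In the other case, $\E[e^{tZ}]=\E[\cosh(tZ)]\le\cosh t\le e^{t^2/2}$, where the last step compares power series using $(2j)!\ge2^jj!$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Fix $x^*$ and a sign $\pm$. Put $a=\sqrt K\,w^{(2)}/s$ and $h=(h_k(x^*))_{k=1}^K$, so that $f(x^*,\theta)=(s/\sqrt K)\,a^\top h$. Let $m=\E_q[a]$, a deterministic vector, and let $G=m^\top(a\pm h)$.

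\paragraph{Step 1: evaluate $G$ under $q$}
Under $q$ the vectors $a$ and $h$ are independent, so $m^\top\E_q[h]=\E_q[a^\top h]$. Hence
\begin{equation}\label{eq:step1}
\E_q[G]=\|m\|^2\pm\frac{\sqrt K}{s}\,\E_q[f(x^*,\theta)].
\end{equation}

\paragraph{Step 2: change measure to the prior}
Under $p$ the $2K$ variables $a_k,h_k$ are independent. Each $a_k$ is standard normal. Each $h_k$ lies in $[-1,1]$ and is symmetric, being an odd function of a centered Gaussian. By Lemma \ref{lem:mgf},
\begin{equation}\label{eq:step2}
\E_p[e^G]=\prod_{k=1}^K\E_p[e^{m_ka_k}]\,\E_p[e^{\pm m_kh_k}]\le e^{\|m\|^2}.
\end{equation}
Lemma \ref{lem:change} gives $\E_q[G]\le\|m\|^2+\KL$. Comparing with Equation \ref{eq:step1} for both signs,
\begin{equation}\label{eq:key}
\big|\E_q[f(x^*,\theta)]\big|\le\frac{s}{\sqrt K}\,\KL .
\end{equation}

\paragraph{Step 3: use optimality}
Under $p$, given the activations at $x_n$, the output $f(x_n,\theta)$ has mean zero and variance $(s^2/K)\sum_kh_k(x_n)^2\le s^2$. The first term of Equation \ref{eq:loss} is nonnegative and $p$ belongs to the mean-field family, so
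\begin{equation}\label{eq:step3}
\KL\le\Loss(q)\le\Loss(p)\le\sum_{n=1}^N\frac{y_n^2+s^2}{2\noise}.
\end{equation}
Substituting into Equation \ref{eq:key} gives Equation \ref{eq:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Step 3 uses optimality only through $\Loss(q)\le\Loss(p)$, which is now a hypothesis. So Equation \ref{eq:step3} holds and $\KL<\infty$. The mean $m$ exists: applying Lemma \ref{lem:change} to $\min(\|a\|,r)$ and letting $r\to\infty$ gives $\E_q\|a\|\le\log\E_p[e^{\|a\|}]+\KL<\infty$. Step 1 is unchanged. In Step 2, Equation \ref{eq:step2} holds conditionally on $\eta$, and averaging over $\eta$ gives $\E_p[e^G]\le e^{\|m\|^2}$. Equations \ref{eq:key} and \ref{eq:main} follow as before.
\end{proof}

\end{document}
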